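# Non-cyclic Train Timetabling and a Recursion on Quadrants

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strongest single-track constraints of Cacchiani, Caprara and Toth for non-cyclic train timetabling are separated by finding a maximum-weight stable set. These authors solve this problem by dynamic programming when travel times are fixed, with bounds that are exponential in the difference between the departure and arrival headways. Under the same assumption, we give a short proof of their result from one recursion whose state is a pair of time instants. The proof treats all headways alike and removes the exponential factor.

## 1 Introduction

Time-indexed models of train timetabling choose a path for each train in a time-space graph [4], and their LP relaxations can be solved by column generation [1]. Cacchiani, Caprara and Toth [2] strengthened these relaxations with constraints that combine two kinds of conflict: between two trains on a track, and between two paths of one train. Their main algorithmic result, Proposition 4 of [2], is a dynamic program that separates these constraints when travel times are fixed. It scans the trains in order of travel time and is described in detail for equal departure and arrival headways. For unequal headways it is outlined, with one more state coordinate for each unit of difference.

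The same authors later published a dynamic program for cliques in the generalized permutation graphs that arise in this setting [3]. We have seen only the abstract of that paper, so our comparisons are with [2].

### 1.1 The problem considered

Let $T$ be the set of trains, $L$ the set of tracks and $H=\{1,\dots,|H|\}$ the time horizon. The timetables of train $t$ form the set $\mathcal P^t$ of source-sink paths in a subgraph $G^t$ of an acyclic graph $G$. The profit of a path is the sum of the profits of its arcs. We write $\mathcal P$ for the disjoint union of the sets $\mathcal P^t$.

The traversals of track $\ell$ form a set $A_\ell$ of arcs, each with a departure time and an arrival time in $H$. A path contains at most one of them. Two traversals with times $(d,r)$ and $(d',r')$ respect the capacity of $\ell$ if, in one of the two orders,

$$d'\ge d+\alpha_\ell\quad\text{and}\quad r'\ge r+\beta_\ell, \tag{1}$$

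where the headways $\alpha_\ell,\beta_\ell$ are nonnegative integers. A solution selects at most one path per train and respects all capacities.

Let $T_\ell$ be the set of trains that may use $\ell$. Travel times are *fixed* if, for each $\ell$ and $t\in T_\ell$, all traversals of $\ell$ by $t$ have the same duration $\theta_{t,\ell}$. In this case we set

$$\rho_\ell:=\max_{t\in T_\ell}\theta_{t,\ell}-\min_{t\in T_\ell}\theta_{t,\ell},\qquad D_\ell:=\rho_\ell+\alpha_\ell+\beta_\ell .$$

### 1.2 Graph representation

Let $K_\ell$ be the graph on $\mathcal P$ in which two paths are adjacent if they belong to distinct trains and either one of them avoids $\ell$ or their traversals respect its capacity. This is the graph $F_T\cap F_\ell$ of [2]. With a binary variable $x_P$ for each path, the constraints to be separated are

$$\sum_{P\in S}x_P\le 1,\qquad \ell\in L,\quad S\text{ a maximal stable set of }K_\ell. \tag{2}$$

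For fixed travel times, Proposition 4 of [2] finds a maximum-weight stable set of $K_\ell$ in time and space

$$O\Big(\sum_{t\in T_\ell}|\mathcal P^t|+|T_\ell|\,|H|\,D_\ell^3\,(\rho_\ell+1)^{3|\beta_\ell-\alpha_\ell|}\Big)\quad\text{and}\quad O\Big(|T_\ell|\,|H|\,D_\ell\,(\rho_\ell+1)^{3|\beta_\ell-\alpha_\ell|}\Big).$$

A train $t\notin T_\ell$ contributes only the maximal stable set $\mathcal P^t$, whose weight is a plain sum. Neither the bounds above nor ours charge for these sums, and we leave such trains out when optimizing over $K_\ell$.

### 1.3 Contents and notation

We regard a traversal as a point (departure, arrival) and take as subproblems the quadrants "depart by $x$, arrive no earlier than $y$". The main step, Proposition 1, shows that every vertex cover of a quadrant contains one of at most $|T_\ell|+2$ explicit sets. Deleting any of these sets leaves exactly the edges of a smaller quadrant. Proposition 2 then gives the result of [2] with better bounds, and Proposition 3 gives its consequence for (2). No result from the literature is used in the proofs.

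Several ingredients are known. Merging the paths of a train that depart together, using extreme times as a state, and the arguments for validity and column generation come from [2]. The planar viewpoint, and the two unit moves of our recursion, are in the spirit of the clique algorithm for trapezoid graphs of Felsner, Müller and Wernisch [5]. We also use the standard branching rule that a vertex cover missing a node contains all its neighbors. What we add is the third kind of move, which handles all conflicts within a train and returns to a quadrant.

A *vertex cover* is a node set that meets every edge, that is, the complement of a stable set. We write $w(X)$ for the total weight of a set $X$. Weights are nonnegative, since paths of negative weight can be discarded. Each path is given by its train, its weight and its arc in $A_\ell$, if any. Arithmetic operations have unit cost, and space excludes input and output.

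## 2 Quadrants, Covers, and Separation

We fix a track $\ell$ with fixed travel times and drop the index $\ell$ from $\alpha,\beta,\rho,D$ and $\theta_t$. Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme travel times. We assume $D\ge1$, since otherwise all paths of distinct trains are adjacent and the heaviest $\mathcal P^t$ is optimal.

### 2.1 The structure of $K_\ell$

A *point* is a pair $z=(t,d)\in T_\ell\times\mathbb Z$. It belongs to train $t$ and has departure $d(z):=d$ and arrival $r(z):=d+\theta_t$. Its weight is the total weight of the paths of $t$ that enter $\ell$ at time $d$, and is zero if there are none. We write

$$z\prec z'\quad\text{if}\quad d(z')\ge d(z)+\alpha\ \text{ and }\ r(z')\ge r(z)+\beta .$$

Two points are *adjacent* if they belong to distinct trains and are related by $\prec$ in some order. Thus two paths that use $\ell$ are adjacent in $K_\ell$ exactly when their points are adjacent. For integers $x,y$, define the *quadrant*

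$$Q(x,y):=\{z:\ d(z)\le x,\ r(z)\ge y\}.$$

It is a finite set, which we identify with the graph it induces.

**Observation 1** *The maximum weight of a stable set of $K_\ell$ is attained by some $\mathcal P^t$, or by the paths of a stable set of $Q(x,\,x+\theta_{\min}-2D)$ for some $x\in H$.*

**Proof** All these candidates are stable in $K_\ell$. Conversely, let $S$ be a stable set with paths of at least two trains. All its paths use $\ell$, because a path avoiding $\ell$ is adjacent to every path of another train. Their points form a stable set of weight at least $w(S)$.

Points of distinct trains whose departures differ by at least $D$ are adjacent, since their arrivals differ in the same direction by at least $D-\rho\ge\beta$. So two departures in $S$ differ by less than $D$ if the trains are distinct. They differ by less than $2D$ if the train is the same, as we see by comparing both with a path of another train. Taking for $x$ the latest departure in $S$ proves the claim. $\square$

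### 2.2 A recursion on quadrants

Let $c(x,y)$ be the minimum weight of a vertex cover of $Q:=Q(x,y)$. A *branch* at $(x,y)$ consists of a set $X\subseteq Q$ and a new pair $(x',y')$. The branches are the following.

- **(A)** $X=\{z\in Q:\ d(z)=x,\ r(z)\ge y+\beta\}$ and $(x',y')=(x-1,\,y)$.

- **(B)** $X=\{z\in Q:\ r(z)=y,\ d(z)\le x-\alpha\}$ and $(x',y')=(x,\,y+1)$.

- **(C$_t$)** For a train $t$, let $u$ be its point with $r(u)=y$ and $v$ its point with $d(v)=x$. If $u\prec v$, there is a branch with
$$X=\{z\in Q\text{ not of train }t:\ u\prec z\text{ or }z\prec v\},\qquad (x',y')=\big(d(u)+\alpha-1,\ r(v)-\beta+1\big).$$

In every branch $x'\le x$ and $y'\ge y$, and at least one inequality is strict. For (C$_t$) this follows from $u\prec v$. Moreover, $Q(x',y')$ is disjoint from $X$. For (C$_t$), its points depart too early to satisfy $u\prec z$ and arrive too late to satisfy $z\prec v$.

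**Proposition 1** *If travel times are fixed, then for all integers $x,y$,*

$$c(x,y)=\min\{\,w(X)+c(x',y')\,\}, \tag{3}$$

*where the minimum is over the branches at $(x,y)$. For a minimizing branch, $X$ together with an optimal cover of $Q(x',y')$ is an optimal cover of $Q(x,y)$.*

**Proof** *Every cover $C$ of $Q$ contains the set $X$ of some branch.* Suppose that $C$ misses a point $v$ of the set in (A) and a point $u$ of the set in (B). Then $d(v)=x\ge d(u)+\alpha$ and $r(v)\ge y+\beta=r(u)+\beta$, so $u\prec v$. As $C$ misses both, they are not adjacent, so they belong to the same train $t$. They are therefore the two points of branch (C$_t$). The set $X$ of this branch consists of neighbors of $u$ or $v$, and hence lies in $C$.

Since $C$ also covers $Q(x',y')$, which is disjoint from $X$, this proves "$\ge$" in (3).

*In every branch, each edge of $Q\setminus X$ lies in $Q(x',y')$.* Let $z\prec z'$ be such an edge. Both ends are in $Q$, so

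$$d(z)\le x-\alpha\quad\text{and}\quad r(z')\ge y+\beta. \tag{4}$$

As $d(z)\le d(z')$ and $r(z)\le r(z')$, it suffices to check that $d(z')\le x'$ and $r(z)\ge y'$.

In (A), from (4) and $z'\notin X$ we get $d(z')\le x-1$. In (B), from (4) and $z\notin X$ we get $r(z)\ge y+1$. In both cases the other inequality holds throughout $Q$.

In (C$_t$), the points of train $t$ in $Q$ lie between $u$ and $v$ in both coordinates, because the travel time is fixed. If $z$ belonged to $t$, we would have $u\prec z'$ and so $z'\in X$. If $z'$ belonged to $t$, we would have $z\prec v$ and so $z\in X$. Hence neither belongs to $t$, and $z,z'\notin X$ gives $u\not\prec z'$ and $z\not\prec v$. By (4), the arrival condition for $u\prec z'$ holds, and so does the departure condition for $z\prec v$. The other two conditions must therefore fail:

$$d(z')<d(u)+\alpha\quad\text{and}\quad r(z)>r(v)-\beta .$$

These are the required inequalities.

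Thus $X$ together with any cover of $Q(x',y')$ covers $Q$. This proves "$\le$" in (3) and the last assertion. $\square$

### 2.3 Separation

It remains to tabulate (3) with prefix sums, which is done in the Appendix and gives the main result.

**Proposition 2** *For fixed travel times and arbitrary headways, a maximum-weight stable set of $K_\ell=F_T\cap F_\ell$ can be found in time*

$$O\Big(\sum_{t\in T_\ell}|\mathcal P^t|+|T_\ell|\,|H|\,(\rho_\ell+\alpha_\ell+\beta_\ell)\Big)$$

*and space*

$$O\big(|H|\,(|T_\ell|+\rho_\ell+\alpha_\ell+\beta_\ell)\big).$$

These bounds imply those quoted in Section 1.2, even with the exponential factors deleted. Proposition 5 of [2] states that constraints (2) are *practical*, meaning that they have the three properties below, when travel times are fixed and $|\beta_\ell-\alpha_\ell|$ is bounded by a constant. The second assumption is no longer needed.

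**Proposition 3** *If travel times are fixed, then:*

*(i) constraints (2) with binary variables are a valid formulation;*

*(ii) they can be separated in time polynomial in the size of $G$, given with its subgraphs $G^t$, and in the number $n$ of nonzero components of the LP solution;*

*(iii) column generation for train $t$ is an optimal path problem in $G^t$.*

**Proof** Two paths cannot be selected together exactly when they are nonadjacent in some $K_\ell$, that is, when some maximal stable set of $K_\ell$ contains both. This gives (i).

For (ii), use the LP values as weights and ignore the trains of weight zero. Proposition 2 is polynomial in the number of time instants, and even this dependence can be removed. The value $c(x,y)$ depends only on the points of positive weight in $Q(x,y)$. We may therefore round $x$ down to a departure, and $y$ up to an arrival, of such a point, with $c=0$ if either rounding is impossible. Then (3) has at most $n^2$ states, each with at most $n+2$ branches that can be weighed in $O(n)$ time. Starting from the latest departure and the earliest arrival yields a heaviest stable set of points, which we compare with the sets $\mathcal P^t$.

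To extend the result to a maximal stable set, group the paths of each train by their arc in $A_\ell$, with one more group for those avoiding $\ell$. Paths in a group are nonadjacent and have the same neighbors, so every maximal stable set is a union of groups. There are at most $|T|(|A_\ell|+1)$ groups, and the nonempty ones are found by reachability in the graphs $G^t$. Greedy extension thus takes polynomial time.

For (iii), let $S$ be a maximal stable set of $K_\ell$. If it contains a path of $t$ that avoids $\ell$, then $S=\mathcal P^t$, and its dual value is charged equally to all paths of $t$. Otherwise $S\cap\mathcal P^t$ consists of the paths of $t$ through some set of arcs of $A_\ell$. A path uses at most one of these arcs, so the dual value can be charged to each of them. In both cases reduced profits remain sums over arcs, up to a constant. $\square$

## References

[1] V. Cacchiani, A. Caprara, P. Toth, A column generation approach to train timetabling on a corridor, *4OR* 6 (2008) 125–142.

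[2] V. Cacchiani, A. Caprara, P. Toth, Non-cyclic train timetabling and comparability graphs, *Operations Research Letters* 38 (2010) 179–184. Statement numbers and bounds are quoted from the manuscript version with the appendix on fixed travel times.

[3] V. Cacchiani, A. Caprara, P. Toth, Finding cliques of maximum weight on a generalization of permutation graphs, *Optimization Letters* 7 (2013) 289–296.

[4] A. Caprara, M. Fischetti, P. Toth, Modeling and solving the train timetabling problem, *Operations Research* 50 (2002) 851–861.

[5] S. Felsner, R. Müller, L. Wernisch, Trapezoid graphs and generalizations, geometry and algorithms, *Discrete Applied Mathematics* 74 (1997) 13–32.

## Appendix: Tabulating the Recursion

**Proof of Proposition 2** Let $W(x,y):=w(Q(x,y))$, so that a heaviest stable set of $Q(x,y)$ has weight $W(x,y)-c(x,y)$. We tabulate $W$ and $c$ on the band

$$B:=\{(x,y):\ x\in H,\ \ \theta_{\min}-2D\le y-x\le\theta_{\max}\}.$$

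It has at most $|H|(3D+1)$ elements and includes the pairs of Observation 1. If we leave $B$ by decreasing $x$ or increasing $y$, we reach $x<1$ or $y-x>\theta_{\max}$. No path has its point in such a quadrant, so $W=c=0$ there.

*Weights.* One pass over the paths gives the values $w(\mathcal P^t)$ and the weights of the points. For each train, form the prefix sums of its point weights over $H$. The points of one train in a rectangle $[a,b]\times[a',b']$ of the (departure, arrival) plane have consecutive departures, so their weight is now available in constant time. Summing over the trains gives $W$ on $B$ in time $O(|T_\ell|\,|B|)$.

For $(x,y)\in B$, a nonempty rectangle with $b\le x$ and $a'\ge y$ has total weight

$$W(b,a')-W(a-1,a')-W(b,b'+1)+W(a-1,b'+1).$$

Each term is tabulated or zero, including those with an infinite argument. In (A) and (B) the set $X$ is one such rectangle. In (C$_t$) it is the union of the two rectangles

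$$[d(u)+\alpha,\,x]\times[y+\beta,\,\infty)\quad\text{and}\quad(-\infty,\,x-\alpha]\times[y,\,r(v)-\beta],$$

without the points of train $t$. By inclusion-exclusion, every $w(X)$ is obtained in constant time.

*Optimization.* Evaluate (3) on $B$ in decreasing order of $y-x$, storing a minimizing branch for each pair. This takes time $O(|T_\ell|\,|B|)$, and Observation 1 then identifies the best candidate.

If this candidate comes from a quadrant, follow the stored branches from it until they leave $B$, which takes at most $3D+1$ steps. By Proposition 1, the sets $X$ encountered, together with the final quadrant, form an optimal cover. The final quadrant carries no path. Test the $|T_\ell|\,|H|$ points with departure in $H$ against these sets, in constant time per test. Then output the paths whose points lie in the initial quadrant and in none of the sets.

The total time is $O\big(\sum_{t\in T_\ell}|\mathcal P^t|+|T_\ell|\,|H|\,D\big)$. The prefix sums and the test results take space $O(|T_\ell|\,|H|)$, and the tables take space $O(|H|\,D)$. $\square$
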